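# Surplus regimes, the oracle property and the minimal BIC penalty for sparse Markov regime-switching autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the penalized conditional likelihood estimator of Khalili and Stephens (2021) when a Markov regime-switching Gaussian autoregression with $K$ regimes is fitted with too many regimes. We take the global maximizer, with a SCAD penalty satisfying $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. The parameter space is bounded, but fitted variances and transition probabilities may be arbitrarily small. The true process is stationary and ergodic, with positive transition probabilities, more than four moments, nonsingular Fisher information, and at least one non-zero lag in each regime. We show that each surplus regime raises the fitted log-likelihood by $\{1/4+o_p(1)\}\log n$. Hence the regularized BIC with a charge of $\gamma\log n$ per parameter is consistent if $\gamma>1/\{4(K+1)\}$, and overestimates $K$ with probability tending to one if $\gamma<1/\{4(K+1)\}$. In particular, the usual charge is sufficient and a charge of order $\log\log n$ is not. We also show that the surplus regimes become narrow and rarely visited, so that the other $K$ regimes keep the oracle property.

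**Key words:** Autoregressive models, Information criteria, Markov regime-switching models, Minimal penalty, Oracle property.

## 1. Introduction

In a Markov regime-switching autoregressive (MSAR) model (Hamilton, 1989), a hidden finite Markov chain decides which of several autoregressions generates each observation. Fitting such a model involves choosing the number of regimes $K$ and the lags active in each regime. A further difficulty is that the Gaussian likelihood is unbounded as a regime variance tends to zero.

Khalili and Stephens (2021) handle these problems together. They penalize the autoregressive (AR) coefficients to obtain sparsity, replace a lower bound on the variances by a vanishing penalty in the manner of Chen et al. (2008), and choose $K$ by a regularized BIC (RBIC). Chavez-Martinez et al. (2023) develop a vector version. Khalili and Stephens prove an oracle property when $K$ is known, and show that the RBIC does not underestimate $K$ asymptotically. To exclude overestimation they appeal to an $O_p(\log\log n)$ bound on the likelihood ratio, over a space in which variances and transition probabilities are bounded away from zero. They leave consistency under weaker restrictions as an open problem.

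For comparison, $\log\log n$ is the minimal order of penalty for strongly consistent order estimation in location mixtures (Gassiat and van Handel, 2013). With a hidden Markov chain the likelihood ratio can diverge even on compact parameter sets (Gassiat and Keribin, 2000), and consistency has been obtained with penalties heavier than BIC (Gassiat and Boucheron, 2003; Ríos and Rodríguez, 2008). Fuh and Pang (2027) treat BIC under identifiability and regular nesting, which fail when a regime is added. None of these results determines the penalty needed by the estimator above.

Overfitting also affects estimation. The general rates for overfitted Gaussian mixtures are slower than $n^{-1/2}$ (Ho and Nguyen, 2016), although suitable priors can empty the extra components (Rousseau and Mengersen, 2011; van Havre et al., 2016). Khalili et al. (2026) study sparse estimation in overfitted mixtures of regressions.

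We determine how far the RBIC penalty can be reduced, and whether the oracle property needs the correct $K$. Our results concern the global maximizer with the SCAD penalty, under Conditions C1–C4 of Section 4. The main added assumption is that every true regime has a non-zero lag. Our contributions are:

1. We prove that each surplus regime gains at least $\frac14\log n-O_p(1)$ in log-likelihood. Spurious maxima on clusters of observations go back to Day (1969), and Fukumizu (2003) gives lower bounds of order $\log n$ for neural networks. Our construction uses the Markov chain to fit five consecutive observations for the price of one rare transition.

2. We prove the matching upper bound without lower bounds on the fitted variances or transition probabilities. It follows that the RBIC is consistent, and that $4(K+1)$ is the critical factor by which its penalty can be divided.

3. We prove the oracle property for every fixed fitted number of regimes $\kappa\ge K$. The estimators of the true regimes are asymptotically equivalent to those obtained with $K$ known.

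Sections 2 and 3 define the estimator and the criterion. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplement, which follows the references.

## 2. Gaussian MSAR models, and the penalized estimator

Fix $q\ge1$ and let $x_t=(1,Y_{t-1},\ldots,Y_{t-q})^\top$. In a model with $\kappa$ regimes, given the past, the regime $S_t$ equals $j$ with probability $\alpha_{S_{t-1},j}$. Then $Y_t$ is normal with mean $\theta_j^\top x_t$ and variance $\nu_j=\sigma_j^2$, where $\theta_j=(\theta_{j0},\ldots,\theta_{jq})^\top$. The parameter $\Phi$ ranges over the set where
$$\theta_j\in[-B,B]^{q+1},\qquad 0<\nu_j\le B,\qquad \mathbf A=(\alpha_{ij})\ \text{is any stochastic matrix},$$
for a fixed $B$. The data come from a model $\Phi^*$ with $K$ regimes.

**Conditional likelihood:** Let $n$ be the number of observations after the $q$ initial values. For a fixed initial regime $s_0$, and with $\phi(\cdot;\mu,\nu)$ the normal density,
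$$\ell_n(\Phi)=\log\sum_{s_1,\ldots,s_n}\prod_{t=1}^n\alpha_{s_{t-1},s_t}\,\phi(Y_t;\theta_{s_t}^\top x_t,\nu_{s_t}).$$

**Penalties:** Let $V_n^2$ be the sample variance. The variance penalty of Khalili and Stephens (2021) and the SCAD penalty of Fan and Li (2001), with $a>2$, are
$$p_n(\nu)=\frac1{\sqrt n}\Big\{\frac{V_n^2}{\nu}+\log\frac{\nu}{V_n^2}\Big\},\qquad r_n(\theta)=n\int_0^{|\theta|}\min\Big\{\lambda_n,\frac{(a\lambda_n-u)_+}{a-1}\Big\}\,du .$$
We write $\widehat\Phi_\kappa$ for any global maximizer of
$$\mathcal L_n(\Phi)=\ell_n(\Phi)-\sum_{j=1}^\kappa p_n(\nu_j)-\mathcal R_n(\Phi),\qquad \mathcal R_n(\Phi)=\sum_{j=1}^\kappa\sum_{l=1}^q r_n(\theta_{jl}).$$

## 3. Choice of the number of regimes

Let $N_\kappa$ be the number of non-zero lag coefficients in $\widehat\Phi_\kappa$. For a fixed upper bound $\mathcal K>K$ and a charge $\gamma_n\ge0$, let $\widehat K_n$ minimize
$$\mathrm{RBIC}(\kappa)=-2\ell_n(\widehat\Phi_\kappa)+\gamma_n\{N_\kappa+\kappa(\kappa-1)+2\kappa\},\qquad 1\le\kappa\le\mathcal K .$$
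The original criterion has $\gamma_n=\log n$, and the regularized AIC has $\gamma_n=2$.

## 4. Theoretical study

**Notation:** A $K$-regime model with positive transitions has coordinates $\psi$ consisting of the $\theta_{jl}$, the $\log\sigma_j$, and the $\log(\alpha_{ij}/\alpha_{iK})$ for $j<K$. We write $\psi=(\psi_1,\psi_2)$, where $\psi_2$ contains the lag coefficients whose true value is zero. Let $\mathbf I$ be the Fisher information at $\psi^*$, and $\mathbf I_{11}$ its block for $\psi_1$.

**Conditions:**

- **C1.** The process $(S_t,Y_t)$ is stationary and ergodic, all $\alpha^*_{ij}>0$, and $E|Y_t|^{4+2\delta}<\infty$ for some $\delta>0$. The pairs $(\theta_j^*,\nu_j^*)$ are distinct and interior to their range.
- **C2.** The sequence $\lambda_n$ is deterministic, $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$.
- **C3.** For every $j\le K$, some $\theta^*_{jl}$ with $l\ge1$ is non-zero.
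- **C4.** The matrix $\mathbf I$ is nonsingular.

The moment condition is that of Khalili and Stephens (2021), and C2 includes their choice $\lambda_n=n^{-1/2}\log n$. Individual regimes may be explosive.

**Main results:** We begin with the lower bound.

**Theorem 1.** *Under C1 and C2, for every fixed $\kappa\ge K$,*
$$\ell_n(\widehat\Phi_\kappa)-\ell_n(\Phi^*)\ \ge\ \frac{\kappa-K}{4}\log n-O_p(1).$$

A series of length $n$ contains five consecutive values within $O_p(n^{-1/4})$ of each other. A regime with variance $n^{-1/2}$ placed on them gains $\frac54\log n$. Entering it costs $\log n$, and its variance penalty is bounded. The construction works for all $s_0$ at once, so the gain is not caused by conditioning on the initial regime. The next theorem shows that nothing does better to first order.

**Theorem 2.** *Under C1–C3, for every fixed $\kappa\ge K$,*
$$\ell_n(\widehat\Phi_\kappa)-\ell_n(\Phi^*)=\frac{\kappa-K}{4}\log n+o_p(\log n).$$
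*The fitted regimes can be labelled so that the first $K$ are consistent for the true ones and, for $i\le K<k$:*

(i) *$\Pr(\widehat\theta_{k1}=\cdots=\widehat\theta_{kq}=0)\to1$;*

(ii) *$\widehat\nu_k=n^{-1/2+o_p(1)}$ and $\widehat\alpha_{ik}\le n^{-5/8+o_p(1)}$.*

We call the first $K$ regimes the *core* and the others *surplus*. The probability of leaving the core is $o_p(n^{-1/2})$, which suggests that the surplus regimes do not disturb it. Let $\widehat\psi$ be obtained by deleting them and renormalizing the rows of the transition matrix.

**Theorem 3.** *Under C1–C4, for every fixed $\kappa\ge K$:*

(i) *$\Pr(\widehat\psi_2=0)\to1$;*

(ii) *$\sqrt n(\widehat\psi_1-\psi_1^*)=\mathbf I_{11}^{-1}n^{-1/2}\nabla_1\ell_n(\psi^*)+o_p(1)$, which converges in law to $\mathcal N(0,\mathbf I_{11}^{-1})$.*

The leading term in (ii) does not depend on $\kappa$. Thus overestimating $K$ has no first-order cost for the core. We now turn to the criterion.

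**Theorem 4.** *Assume C1–C4 and $\gamma_n/\log n\to\gamma\in[0,\infty)$, where $1/(4\gamma)\notin\{K+1,\ldots,\mathcal K\}$. With the convention $1/0=\infty$,*
$$\Pr\Big[\widehat K_n=\min\big\{\mathcal K,\ \max\big(K,\lfloor 1/(4\gamma)\rfloor\big)\big\}\Big]\to1 .$$

For $\gamma>1/\{4(K+1)\}$ the limit is $K$, so any $\gamma>1/8$ works for every $K$. For every $\gamma<1/\{4(K+1)\}$, the proof shows that $\Pr(\widehat K_n>K)\to1$. If $\gamma_n=o(\log n)$, as for the regularized AIC or a Hannan–Quinn penalty, the criterion selects the largest model offered with probability tending to one.

## 5. Summary and discussion

The two penalties have separate roles. Under C3, SCAD makes it too expensive to duplicate a true regime. The variance penalty then fixes how narrow the surplus regimes can be, and hence how much likelihood they gain. Together they give a sharp threshold for the RBIC and an oracle property in overfitted models.

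The results are pointwise in $\Phi^*$ and asymptotic. The gain $\frac14\log n$ is only about $1.6$ at $n=500$, and an EM algorithm may stop at a local maximum with no narrow regime. We have not treated the critical values of $\gamma$, the LASSO, or a data-driven $\lambda_n$. When a true regime has no lags, we prove only Theorem 1.

# Supplement

## S1. Notation and preliminary lemmas

Fix $\kappa$ and put
$$m=\kappa-K,\qquad \Lambda=\log^2n,\qquad \alpha_0=\tfrac12\min_{i,j}\alpha^*_{ij},\qquad \tau=\tfrac14-\tfrac1{4+2\delta}>0 .$$
Positive constants $c,C$ do not depend on $n$ or $\Phi$. "W.h.p." means with probability tending to one. We write $X\preceq a_n$ if, for each $\eta>0$, w.h.p. $|X|\le n^\eta a_n$ simultaneously for all parameters under consideration. A quantity is *negligible* if it is at most $e^{-c\Lambda}$. Since regimes will be relabelled, we treat $s_0$ as a coordinate of $\Phi$.

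Let $\varepsilon_t$ be the true standardized innovations. By C1 the following holds w.h.p., and we use it throughout:
$$\max_{1\le t\le n+1}|x_t|\le n^{1/4-\tau},\quad \sum_{t=1}^n|x_t|^4\le Cn,\quad \max_{1\le t\le n}|\varepsilon_t|\le\log n,\quad c\le V_n^2\le C. \tag{S.1}$$

Let $P$ be the true two-sided law and $\mathcal F_t=\sigma(Y_s:s\le t)$. Under $P_\Phi$, the past $(Y_s)_{s\le0}$ has its true law, $S_0=s_0$, and $\Phi$ generates the process from time 1. Define
$$u_t(k)=P_\Phi(S_t=k\mid\mathcal F_{t-1}),\quad \pi_t(k)=P_\Phi(S_t=k\mid\mathcal F_t),\quad \zeta_{tk}=(\theta_k^\top x_t,\nu_k),$$
and $f_t=\sum_ku_t(k)\phi(\cdot;\zeta_{tk})$. Starred versions refer to $P$, with probability vectors padded by zeros. Put
$$h(f,g)^2=\int(\sqrt f-\sqrt g)^2,\qquad h_t=h(f_t,f_t^*),\qquad D_t(\Phi)=\sum_{v=1}^t\log\frac{f_v(Y_v)}{f_v^*(Y_v)}.$$
Then $e^{D_t}=dP_\Phi/dP$ on $\mathcal F_t$. Since the true transitions are positive, $D_n(\Phi)=\ell_n(\Phi)-\ell_n(\Phi^*)+O(1)$.

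**Martingale bounds:** We use three standard facts.

- **(M1)** The process $\exp\{(D_t+\sum_{v\le t}h_v^2)/2\}$ is a $P$-supermartingale, for any conditional densities $f_t$.
- **(M2)** If $X_t\in[0,1]$ is adapted, then $\sum X_t\le2\sum E(X_t\mid\mathcal F_{t-1})+\Lambda$, except with probability $e^{-\Lambda}$.
- **(M3)** If $U_t$ are martingale differences with $4U_t^2\le v$, then the event $\{|\sum U_t|>(\Lambda+1)\sqrt v,\ \sum U_t^2\le v\}$ has probability at most $2e^{-\Lambda}$.

They follow, respectively, from $\int\sqrt{f_tf_t^*}=1-h_t^2/2$, from $e^x\le1+2x$ on $[0,1]$, and from $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$.

**Discretization:** Let $\Theta_n$ be the set of parameters with $|\theta_{jl}|\le2B$ and $n^{-3}\le\nu_j\le2B$. Round the $\theta_{jl}$ and $\log\nu_j$ to a grid of mesh $n^{-30}$. Replace transition probabilities below $e^{-n^3}$ by zero, round the logarithms of the others to the same mesh, and renormalize. This gives a deterministic set $\mathcal G_n\subset\Theta_n$ with at most $n^C$ points.

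Suppose $D_n(\Phi)\ge-n$. By (S.1) the likelihood is at least $e^{-n^2}$, while paths using a deleted transition have total weight at most $e^{-n^3}(\kappa n^{3/2})^n$. The log-weight of any other path changes by $O(n^{-25})$, because each log-density has derivatives $O(n^4)$ in the rounded coordinates. Thus rounding changes $D_n$ by $O(n^{-25})$. It changes the law of the regime path given $\mathcal F_n$ by $O(n^{-25})$ in total variation.

For $E\in\mathcal F_n$ we have
$$P\{E,\ D_n(\Phi)\ge-2\log n\}\le n^2P_\Phi(E). \tag{S.2}$$
Consider polynomially many events for each $\Phi\in\mathcal G_n$, each of negligible probability under $P$ or under $P_\Phi$. By (S.2), w.h.p. none occurs at any grid point with $D_n\ge-2\log n$.

**Lemma 1.** *Let $f^*=\sum_{j\le K}u_j^*\phi(\cdot;\zeta_j^*)$ and $f=\sum_{k\le\kappa}u_k\phi(\cdot;\zeta_k)$ be mixture densities, where $u_j^*\ge\alpha_0$, $\zeta_j^*\in\mathbb R\times\{\nu_j^*\}$ and $\zeta_k\in\mathbb R\times(0,2B]$. For each $\rho>0$ there is $c_\rho>0$ with the following properties.*

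(a) *If some $\zeta_j^*$ is at distance at least $\rho$ from every $\zeta_k$ with $u_k>0$, then $h(f,f^*)\ge c_\rho$.*

(b) *If $\kappa\ge K$, and $|\zeta_j-\zeta_j^*|\le c_\rho$ and $|\zeta_k-\zeta_j^*|\ge\rho$ for all $j\le K$ and $k\ne j$, then*
$$h(f,f^*)\ge c_\rho\Big\{\|u-u^*\|_1+\sum_{j\le K}|\zeta_j-\zeta_j^*|\Big\}.$$

*Proof.* The functions $\exp(\mathrm i\mu z-\nu z^2/2)$, for distinct $(\mu,\nu)\in\mathbb R\times[0,\infty)$, are linearly independent over the polynomials. Indeed, in any relation the terms with the smallest $\nu$ give an exponential polynomial that tends to zero as $z\to\infty$, and so vanishes. Also $\|f-f^*\|_1\le2h(f,f^*)$.

If (a) fails, take a sequence with $h\to0$ and translate so that $\zeta_j^*=(0,\nu_j^*)$. Along a subsequence the weights converge, and each component converges vaguely to a normal law, a point mass or zero. The limit of $f^*$ contains $\mathcal N(0,\nu_j^*)$ with positive weight and the limit of $f$ does not. Taking Fourier transforms contradicts the independence.

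If (b) fails, take a sequence with $\max_j|\zeta_j-\zeta_j^*|\to0$ and $h/d\to0$, where $d$ is the expression in braces. Along a subsequence, a fixed $j\le K$ has $|u_j-u_j^*|+|\zeta_j-\zeta_j^*|\ge d/(2K)$. Translate as before and write
$$\frac{f-f^*}{d}=\sum_k\frac{u_k-u_k^*}{d}\phi(\cdot;\zeta_k)+\sum_{i\le K}u_i^*\frac{\phi(\cdot;\zeta_i)-\phi(\cdot;\zeta_i^*)}{d}.$$
Along a further subsequence, each term has a vague limit whose Fourier transform is a polynomial times one of the functions above. The two terms with index $j$ give a non-zero polynomial at $(0,\nu_j^*)$, and no other term contributes there. The limits sum to zero, which is a contradiction. ∎

Given $\rho$ and the surplus intercepts, call a time $t$ *good* if
$$|\zeta^*_{ti}-\zeta^*_{tj}|\ge2\rho\quad(i\ne j\le K),\qquad |\theta_j^{*\top}x_t-\theta_{k0}|\ge2\rho\quad(j\le K<k),$$
and *bad* otherwise. This is determined by $\mathcal F_{t-1}$.

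**Lemma 2.** *Assume C1 and let $\eta>0$. There is $R$ such that, for every sufficiently small $\rho>0$, the following hold w.h.p.*

(a) *For every unit vector $e$, at most $\eta n$ times have $|x_t|>R$ or $|e^\top x_t|\le\rho$. The same holds with $\pi_t^*\in\mathbb R^K$ in place of $x_t$.*

(b) *Under C3, for all surplus intercepts in $[-2B,2B]$, there are at most $\eta n$ bad times and no run of $\lceil\eta\log n\rceil$ bad times.*

(c) *Each subinterval of $[-2B,2B]$ of length $n^{-1/4}$ contains at most $Cn^{3/4}$ observations.*

*Proof.* (a) Both sequences are stationary and ergodic, and neither law charges a hyperplane through zero. For $x_t$ this holds because the lags have a density. For $\pi_t^*$, the $\zeta_{tj}^*$ are almost surely distinct, so given $\mathcal F_{t-1}$ the variable $e^\top\pi_t^*$ is a non-zero analytic function of $Y_t$. By compactness, $\sup_eP(|e^\top x_t|\le2\rho)\to0$ as $\rho\to0$, and likewise for $\pi_t^*$. Choose $R$ large and apply the ergodic theorem on a finite $(\rho/R)$-net of unit vectors.

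(b) Round the intercepts to a grid of mesh $\rho$, which leaves finitely many cases. Two true regimes with the same lag coefficients are always separated when $\rho$ is small. Hence, by C3, a bad time requires one of a bounded number of non-constant affine functions of the lags to lie in $[-3\rho,3\rho]$. Their lag coefficients belong to a fixed finite set. The densities $f_t^*$ are uniformly bounded, so integrating over the most recent lag involved bounds the probability of this, given $\mathcal F_{t-q-1}$, by $C\rho$. The probability of a run is therefore at most $n(C\rho)^{\eta\log n/q}$, which tends to zero for small $\rho$. The count follows from (M2) along residue classes modulo $q$.

(c) Apply (M2) to a grid of intervals, using the bound on $f_t^*$. ∎

**Lemma 3.** *Assume C1. W.h.p., $D_n+\sum_th_t^2\le C\log n$ on $\mathcal G_n$, and $D_n\le C\log n$ on $\Theta_n$. Further, let $b_n=o(n)$ be deterministic and $\rho_1>0$. W.h.p., for every $\Phi\in\Theta_n$ with $D_n\ge-b_n$ and every $j\le K$, some regime $k$ satisfies $|\theta_k-\theta_j^*|+|\nu_k-\nu_j^*|\le\rho_1$.*

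*Proof.* The first statements follow from (M1), a union bound and rounding. For the last we may round $\Phi$, after which $\sum h_t^2=o(n)$. Fix $\rho'>0$. By Lemma 1(a), at all but $o(n)$ times some $k$ has $|\zeta_{tk}-\zeta_{tj}^*|<\rho'$. A single $k$ does so at more than $n/(2\kappa)$ times. Apply Lemma 2(a), with $\eta=1/(4\kappa)$, in the direction of $\theta_k-\theta_j^*$. This gives $|\theta_k-\theta_j^*|\le\rho'/\rho$ and $|\nu_k-\nu_j^*|\le\rho'$. Now take $\rho'$ small. ∎

For small $\rho_1$, different true regimes are matched to different fitted regimes.

## S2. Proof of Theorem 1

**Five close observations:** For $1\le b\le n/6-1$, let $E_b$ be the event that $|Y_{6b+1}|\le B$ and $Y_{6b+2},\ldots,Y_{6b+5}$ all lie within $Mn^{-1/4}$ of $Y_{6b+1}$. The true conditional densities are bounded below on compact sets. So, for large $n$,
$$P(E_b\mid\mathcal F_{6b})\ge c_RM^4/n\quad\text{when }|x_{6b+1}|\le R.$$
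At least half of the indices $b$ satisfy the last condition, with probability at least $1-2P(|x_1|>R)$. Also
$$\exp\Big[\sum_b\{\tfrac12P(E_b\mid\mathcal F_{6b})-1_{E_b}\}\Big]$$
has mean at most one. Hence fewer than $m$ of the $E_b$ occur with probability at most $2P(|x_1|>R)+\exp(m-c_R'M^4)$. This is arbitrarily small if we choose $R$ and then $M$ large.

Given $m$ such runs, define $\Phi$ as follows. The core has the true coefficients and variances. Each surplus regime is assigned one run, and has intercept equal to the first value of that run, no lags, and variance $n^{-1/2}$. Set $\alpha_{ij}=(1-m/n)\alpha_{ij}^*$ and $\alpha_{ik}=1/n$ for $i,j\le K<k$, and let the surplus rows be uniform.

Map each $K$-regime path to the path that uses the assigned surplus regime on each run and is otherwise unchanged. This map is $K^{5m}$-to-one. For every $s_0$, the new weight under $\Phi$ is at least $c_M(n^{-1}n^{5/4})^m$ times the old weight under $\Phi^*$. Moreover $p_n(n^{-1/2})=O_p(1)$ and $\mathcal R_n(\Phi)=\mathcal R_n(\Phi^*)$. Therefore
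$$\sup_\Phi\mathcal L_n(\Phi)\ge\ell_n(\Phi^*)-\mathcal R_n(\Phi^*)+\frac m4\log n-O_p(1). \tag{S.3}$$

**The maximizer:** Since $u-\log u\ge u/2$,
$$p_n(\nu)\ge V_n^2/(2\sqrt n\,\nu). \tag{S.4}$$
If $\nu$ is the smallest variance, then $\mathcal L_n\le\frac n2\log(1/\nu)-c/(\sqrt n\,\nu)$. This tends to $-\infty$ as $\nu\to0$, so a maximizer exists. It is below $-cn^{5/2}$ for $\nu<n^{-3}$, whereas a fixed parameter has $\mathcal L_n\ge-n^2$. Thus $\widehat\Phi_\kappa\in\Theta_n$ w.h.p., for every $\kappa\ge1$.

As $\mathcal R_n(\Phi^*)=O(n\lambda_n^2)=o(n)$, (S.3) and Lemma 3 give $K$ fitted regimes whose coefficients and variances are consistent. Label them $1,\ldots,K$. The estimates of the true non-zero lag coefficients lie w.h.p. where $r_n$ is constant. Let $\mathcal R^0_n$ be the sum of $r_n$ over all other fitted lag coefficients. Then (S.3) gives
$$D_n(\widehat\Phi_\kappa)\ge\frac m4\log n+\sum_jp_n(\widehat\nu_j)+\mathcal R_n^0-O_p(1). \tag{S.5}$$
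The penalties are non-negative, which proves the theorem. ∎

## S3. The score of an overfitted model

Let $\alpha^*_{ik}=0$ for $k>K$, and put
$$\Delta=\sum_{j\le K}\{|\theta_j-\theta_j^*|+|\nu_j-\nu_j^*|\}+\sum_{i\le K}\sum_{k\le\kappa}|\alpha_{ik}-\alpha_{ik}^*|.$$
Define
$$w_t=P_\Phi(S_t>K\mid\mathcal F_t),\qquad \omega_t=P_\Phi(S_t>K\mid\mathcal F_n),\qquad Z_t=\frac{Y_t-\theta_{S_t}^\top x_t}{\sigma_{S_t}}.$$
The derivative $\partial/\partial\beta_{ik}$ is taken at $\beta=0$ along the curve that multiplies $\alpha_{ik}$ by $e^\beta$ and renormalizes row $i$.

Let $\mathcal N_n$ be the random set of $\Phi\in\Theta_n$ such that
$$D_n\ge-\log n,\qquad |\theta_j-\theta_j^*|+|\nu_j-\nu_j^*|\le\rho_0\ \ (j\le K),\qquad |\theta_{kl}|\le n^{-1/4}\ \ (k>K,\ l\ge1).$$

**Proposition 1.** *Assume C1 and C3. For a sufficiently small fixed $\rho_0$, the following hold uniformly on $\mathcal N_n$.*

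(a) *W.h.p., $\Delta\le Cn^{-1/2}\log n$.*

(b) *$\sum_t\omega_t^2\preceq1$, and w.h.p. $P_\Phi(\max_t|Z_t|>2\Lambda\mid\mathcal F_n)\le n^{-20}$.*

(c) *For $k>K$, $l\ge1$ and $\max(i,j)>K$,*
$$\sigma_k\frac{\partial\ell_n}{\partial\theta_{k0}}\preceq1,\qquad\frac{\partial\ell_n}{\partial\log\sigma_k}\preceq1,\qquad\frac{\partial\ell_n}{\partial\beta_{ij}}\preceq1,\qquad\sigma_k\frac{\partial\ell_n}{\partial\theta_{kl}}\preceq n^{1/4-\tau}.$$
*The derivatives in the core coordinates $\theta_j$, $\log\sigma_j$ and $\beta_{ij}$, for $i,j\le K$, are $\preceq n^{1/2}$.*

*Proof.* We first treat the grid points obtained by rounding members of $\mathcal N_n$, and use (S.2) to discard events of negligible $P_\Phi$-probability. At these points $\sum h_t^2\le C\log n$ by Lemma 3. By (S.1), each surplus mean differs from its intercept by $o(1)$, uniformly in $t$.

*Step 1: core coefficients and variances.* Take $R$ and $\rho$ from Lemma 2 with $\eta=1/10$. For small $\rho_0$, Lemma 1(b) applies at good times with $|x_t|\le R$. For each $j\le K$, at least $n/2$ of these times also have $|(\theta_j-\theta_j^*)^\top x_t|\ge\rho|\theta_j-\theta_j^*|$. Summing squares gives
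$$|\theta_j-\theta_j^*|^2+|\nu_j-\nu_j^*|^2\le C\log n/n.$$
Hence $g_t=\sum_{j\le K}|\zeta_{tj}-\zeta_{tj}^*|$ satisfies $\max g_t=o(1)$ and $\sum g_t^2\le C\log n$.

*Step 2: filters and transitions.* Let $d_t=\|\pi_t-\pi_t^*\|_1$ and $e_t=\|u_t-u_t^*\|_1$. For $j\le K$ put $a_j=\{u_t(j)\phi(\cdot;\zeta_{tj})\}^{1/2}$, and define $a_j^*$ similarly. As functions of $Y_t$,
$$|\pi_t(j)-\pi_t^*(j)|\le2\Big|\frac{a_j}{\sqrt{f_t}}-\frac{a_j^*}{\sqrt{f_t^*}}\Big|\le\frac{2\{|a_j-a_j^*|+|\sqrt{f_t}-\sqrt{f_t^*}|\}}{\sqrt{f_t}}.$$
Also $d_t\le2\sum_{j\le K}|\pi_t(j)-\pi_t^*(j)|$. Since $u_t^*(j)\ge\alpha_0$, we have $\int(a_j-a_j^*)^2\le C(e_t^2+g_t^2)$. Integrating against $f_t$ gives
$$E_\Phi(d_t^2\mid\mathcal F_{t-1})\le C(e_t^2+g_t^2+h_t^2).$$
By (M2), for each of the predictable sets of times $\mathcal T$ used below,
$$\sum_{t\in\mathcal T}d_t^2\le C_1\Big(\sum_{t\in\mathcal T}e_t^2+\Lambda\Big). \tag{S.6}$$

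Now fix $\eta\le1/10$ and define good times with the corresponding $\rho$ from Lemma 2(b). Since $\max g_t=o(1)$, Lemma 1(b) applies at every good time. For large $n$,
$$\sum_{t\text{ good}}e_t^2\le Cc_\rho^{-2}\log n\le\Lambda,\qquad\text{so}\qquad\sum_{t\text{ good}}d_t^2\le2C_1\Lambda.$$
The relations $u_{t+1}=\pi_t\mathbf A$ and $u^*_{t+1}=\pi_t^*\mathbf A^*$ give
$$\|\pi_t^*(\mathbf A-\mathbf A^*)\|_1\le e_{t+1}+d_t,\qquad e_{t+1}\le d_t+\Delta.$$
Square the first inequality and sum over $t$ such that $t$ and $t+1$ are good. Apply Lemma 2(a), with the constants of Step 1, to each column of the first $K$ rows of $\mathbf A-\mathbf A^*$. This gives $n\Delta^2\le C\Lambda$, which is (a). In particular $\alpha_{ij}\ge\alpha_0$ on the core.

To include the bad times, let $\mathcal T_0$ consist of time 1 and the good times, and let $\mathcal T_{k+1}=\{t\notin\mathcal T_0:t-1\in\mathcal T_k\}$. These sets are predictable, and are empty for $k\ge\lceil\eta\log n\rceil$. Put $W_k=\sum_{t\in\mathcal T_k}d_t^2$. By (S.6) and $e_{t+1}\le d_t+\Delta$,
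$$W_0\le C_2\Lambda,\qquad W_{k+1}\le C_2(W_k+\Lambda),$$
where $C_2$ does not depend on $\eta$. Hence $\sum d_t^2\le n^{C\eta}$, with $C$ independent of $\eta$. Since $w_t\le d_t$,
$$\sum_tw_t^2\preceq1. \tag{S.7}$$

*Step 3: long visits to the surplus.* Put $L=\lceil\log^4n\rceil$. For an interval $J$ of $L$ times, let $E_J=\{S_v>K\text{ for all }v\in J\}$. We claim that
$$P_\Phi(E_J\mid\mathcal F_t)\ \text{ is negligible whenever }\max J\le t\le n. \tag{S.8}$$
We may assume $P_\Phi(E_J)>0$. Let $Q=P_\Phi(\cdot\mid E_J)$. For $v\in J$, the $Q$-density of $Y_v$ given $\mathcal F_{v-1}$ is a mixture of surplus densities only. By Lemma 1(a), its Hellinger distance from $f_v^*$ is at least $c$ at good times, and $J$ contains at least $c\log^3n$ of these. By (M1), outside an event of negligible probability,
$$\frac{dQ}{dP}\Big|_{\mathcal F_t}\le\exp(2\Lambda-c\log^3n).$$
Markov's inequality also gives $D_n-D_t\le\Lambda$ outside such an event, so $D_t\ge-2\Lambda$. Since $P_\Phi(E_J\mid\mathcal F_t)\le e^{-D_t}\,dQ/dP|_{\mathcal F_t}$, the claim follows.

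*Step 4: smoothing.* Given $\mathcal F_v$, the reversed sequence $S_v,S_{v-1},\ldots$ is Markov. Its kernel from time $t$ to time $t-1$ is
$$\Gamma_t(j,i)=\pi_{t-1}(i)\alpha_{ij}/u_t(j),$$
whatever the value of $v\ge t$. For $i,j\le K$ we have $\alpha_0(1-w_{t-1})\le u_t(j)\le1$, and so
$$\sum_{k>K}\Gamma_t(j,k)\le2w_{t-1}/\alpha_0,\qquad\Gamma_t(j,i)\ge\alpha_0\pi_{t-1}(i). \tag{S.9}$$
A surplus visit covering $t$ either lasts $L$ steps, enters the core by time $t+L$, or reaches time $n$ first. Therefore (S.8) and (S.9) give
$$\omega_t\le\frac2{\alpha_0}\sum_{v=t}^{\min(t+L,n)}w_v+\text{negligible}.$$
With (S.7), this proves $\sum\omega_t^2\preceq1$.

Fix a small $\eta>0$ and put $T=\lceil n^{2\eta}\rceil$. We claim that, for $t+T\le n$, the laws of $(S_{t-1},S_t)$ given $\mathcal F_n$ and given $\mathcal F_{t+T}$ differ negligibly in total variation. Run two independent reversed chains from time $t+T$, one with each conditional law. They have the same kernels, so it suffices to show that they meet in $[t,t+T]$ except with negligible probability.

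Take consecutive disjoint blocks of $L+1$ times in this interval. Call a block *quiet* if its sum of $w_v$ is at most $\alpha_0/8$. Any other block contributes at least $c/L$ to $\sum w_v^2\le n^\eta$. Hence there are at least $\Lambda$ quiet blocks.

Consider a quiet block $\{v,\ldots,v+L\}$ and condition on both chains at times $v+L$ and later. By (S.9), with probability at least $1/2$ neither chain moves from core to surplus on its way to time $v+1$. In that case, either one chain is surplus throughout $\{v+1,\ldots,v+L\}$, or both are in the core at time $v+1$. In the second case they meet at time $v$ with probability at least
$$\alpha_0^2\sum_{i\le K}\pi_v(i)^2\ge\alpha_0^2/(4K).$$
Thus the probability of neither a meeting nor a long surplus visit is at most $\{1-\alpha_0^2/(8K)\}^\Lambda$. Together with (S.8), this proves the claim.

*Step 5: scores.* Under $P_\Phi$ the $Z_t$ are standard normal. By Markov's inequality and (S.2), $P_\Phi(\max|Z_t|>\Lambda\mid\mathcal F_n)$ is negligible. This completes (b) on the grid.

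By Fisher's identity, the derivatives $\sigma_k\partial\ell_n/\partial\theta_{kl}$, $\partial\ell_n/\partial\log\sigma_k$ and $\partial\ell_n/\partial\beta_{ij}$ equal $\sum_tE_\Phi(\chi_t\mid\mathcal F_n)$, where $\chi_t$ is respectively
$$1_{\{S_t=k\}}Z_tx_{tl},\qquad1_{\{S_t=k\}}(Z_t^2-1),\qquad1_{\{S_{t-1}=i\}}(1_{\{S_t=j\}}-\alpha_{ij}). \tag{S.10}$$
On (S.1), $|\chi_t|\le n^4$. Define $\tilde\chi_t$ by clipping $Z_t$ at $\pm\Lambda$, clipping $x_{tl}$ at $\pm n^{1/4-\tau}$, and centring the clipped square at its mean. Then $E_\Phi(\tilde\chi_t\mid\mathcal F_{t-1})=0$. Also $|\tilde\chi_t|\le b$, where $b=2\Lambda^2n^{1/4-\tau}$ for lag coefficients and $b=2\Lambda^2$ otherwise.

Put $U_t=E_\Phi(\tilde\chi_t\mid\mathcal F_{\min(t+T,n)})$. By Step 4, each derivative differs negligibly from $\sum U_t$. Along each residue class modulo $T+1$, the $U_t$ are $P_\Phi$-martingale differences.

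For a coordinate involving a surplus regime, Step 4 gives
$$|U_t|\le b(\omega_{t-1}+\omega_t+\Delta)+\text{negligible},$$
so $\sum U_t^2\preceq b^2$. For a core coordinate, $\sum U_t^2\le4\Lambda^4\sum|x_t|^2\preceq n$. Apply (M3) to each residue class, with $v=n^\eta b^2$ or $v=n^{1+\eta}$ respectively. This gives $|\sum U_t|\le(T+1)(\Lambda+1)\sqrt v$. Since $\eta$ is arbitrary, (c) holds on the grid.

Finally, rounding changes the conditional law of the path by $O(n^{-25})$, and changes each $Z_t$ and $\chi_t$ by $O(n^{-25})$. Hence (a)–(c) extend to $\mathcal N_n$. ∎

## S4. Proof of Theorem 2

We compare the likelihood with its average over a fixed box, as in coding arguments for order estimation (Gassiat and Boucheron, 2003). Proposition 1 shows that only the surplus intercepts have a polynomial cost in this comparison.

**Proposition 2.** *Assume C1 and C3, and let $\eta'>0$. W.h.p.,*
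$$D_n(\Phi)\le\sum_{k>K}\log(1/\sigma_k)+\eta'\log n$$
*for every $\Phi$ in the parameter space of Section 2 such that $D_n\ge-\frac12\log n$, $|\theta_j-\theta_j^*|+|\nu_j-\nu_j^*|\le\rho_0/2$ for $j\le K$, and*
$$|\theta_{kl}|\le n^{-1/2}\log n,\qquad\sigma_k\ge n^{-1/4}/\log n\qquad(k>K,\ l\ge1).$$

*Proof.* Replace $\alpha_{ij}$ by $(1-n^{-2})\alpha_{ij}+n^{-2}/\kappa$. This lowers $D_n$ by at most $o(1)$, so it suffices to treat the new parameter, which lies in $\mathcal N_n$. Use coordinates $(\theta,\log\sigma,\beta)$, where $\alpha_{ij}=e^{\beta_{ij}}/\sum_ke^{\beta_{ik}}$. Represent $\Phi$ by $\beta_{ij}=\log\alpha_{ij}\in[-3\log n,0]$.

Fix a small $\eta>0$. Let $\mathcal B$ be a box centred at $\Phi$, and $\mathcal B_0$ a deterministic box, as follows.

| Coordinate | Half-width of $\mathcal B$ | Centre of $\mathcal B_0$ | Half-width of $\mathcal B_0$ |
|---|---|---|---|
| core coordinates | $n^{-1/2-2\eta}$ | true value | $n^{-1/2+\eta}$ |
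| surplus lags | $n^{-1/2-2\eta}$ | $0$ | $n^{-1/2+\eta}$ |
| surplus intercept $\theta_{k0}$ | $\sigma_kn^{-2\eta}$ | $0$ | $4\log n$ |
| all others | $n^{-2\eta}$ | $0$ | $4\log n$ |

By Proposition 1(a), $\mathcal B\subset\mathcal B_0$. The ratio of their volumes is at least $n^{-C\eta}\prod_{k>K}\sigma_k$, where $C$ depends only on $\kappa$ and $q$.

Parametrize a segment from $\Phi$ to a point of $\mathcal B$ by $[0,1]$. As long as $D_n\ge-\log n$, the segment lies in $\mathcal N_n$, and Proposition 1(c) bounds the derivative of $D_n$ along it by $O(n^{-\eta})$. The level $-\log n$ is therefore never reached, and $D_n\ge D_n(\Phi)-1$ throughout $\mathcal B$.

For each $s_0$, the average of $e^{D_n}$ over $\mathcal B_0$ has expectation one, and so is at most $n^\eta$ w.h.p. Hence
$$e^{D_n(\Phi)-1}\,n^{-C\eta}\prod_{k>K}\sigma_k\le n^\eta.$$
Taking $\eta$ small proves the result. ∎

**Likelihood and variances:** By (S.5) and Lemma 3, w.h.p.
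$$\sum_jp_n(\widehat\nu_j)+\mathcal R_n^0\le C\log n.$$
By (S.4), $\widehat\sigma_k\ge n^{-1/4}/\log n$. Since $r_n(\theta)\ge n\lambda_n\min(|\theta|,\lambda_n)$, C2 shows that every coefficient counted in $\mathcal R_n^0$ satisfies
$$|\widehat\theta_{jl}|\le\frac{C\log n}{n\lambda_n}<\min(\lambda_n,\ n^{-1/2}\log n). \tag{S.11}$$
Thus both propositions apply to $\widehat\Phi_\kappa$, and Proposition 1(a) gives consistency of the whole core. Moreover
$$\frac m4\log n-O_p(1)\le D_n(\widehat\Phi_\kappa)\le\sum_{k>K}\log\frac1{\widehat\sigma_k}+o_p(\log n).$$
Each of the $m$ summands is at most $\frac14\log n+\log\log n$. This proves the expansion of the likelihood and $\widehat\sigma_k=n^{-1/4+o_p(1)}$.

**Surplus lags:** If a surplus lag coefficient were non-zero, (S.11) and the first-order condition would give $|\partial\ell_n/\partial\theta_{kl}|=n\lambda_n\ge\sqrt n$. Proposition 1(c) gives $\partial\ell_n/\partial\theta_{kl}\preceq n^{1/2-\tau}$. This proves (i).

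**Entry probabilities:** From now on, $\omega_t$ is evaluated at $\widehat\Phi_\kappa$. Let
$$\mathcal H=\{t:|Y_t-\widehat\theta_{k0}|\le2\Lambda\widehat\sigma_k\text{ for some }k>K\}.$$
Lemma 2(c) gives $|\mathcal H|\preceq n^{3/4}$. By (i) and Proposition 1(b), $\omega_t\le n^{-20}$ outside $\mathcal H$. Hölder's inequality then gives
$$\sum_t\omega_t\preceq n^{3/8},\qquad\sum_t\omega_{t+i}|x_t|\le\Big(\sum_t\omega_t^2\Big)^{1/2}|\mathcal H|^{1/4}\Big(\sum_t|x_t|^4\Big)^{1/4}+1\preceq n^{7/16}, \tag{S.12}$$
uniformly in the shift $i$, with all indices in $[1,n]$.

Let $M_{ik}$ be the expected number of transitions from $i$ to $k$ given the data, and $M_i=\sum_kM_{ik}$. The derivative in $\beta_{ik}$ vanishes at the maximizer, so $M_{ik}=\widehat\alpha_{ik}M_i$. For $i\le K$, w.h.p.
$$M_i\ge\sum_{j\le K}M_{ji}-1\ge\alpha_0\sum_{j\le K}M_j-1\ge\alpha_0\Big(n-1-\sum_t\omega_t\Big)-1\ge\alpha_0n/2.$$
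Consequently
$$\xi:=\max_{i\le K}\sum_{k>K}\widehat\alpha_{ik}\le\frac{2\sum_t\omega_t}{\alpha_0n}\preceq n^{-5/8},$$
which completes (ii). ∎

## S5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Write $\ell_n(\psi)$ for the $K$-regime log-likelihood with initial regime 1. We first show that
$$|\nabla_{\rm core}\,\ell_n(\widehat\Phi_\kappa)-\nabla\ell_n(\widehat\psi)|\preceq n^{7/16}. \tag{S.13}$$

Both gradients are given by (S.10), up to the bounded factors $\widehat\sigma_j^{-1}$. In both we may clip $Z_t$ at $\pm2\Lambda$ with total error $o(1)$. For $\widehat\Phi_\kappa$ this follows from Proposition 1(b). For $\widehat\psi$, (S.1) and Proposition 1(a) show that the true regime at time $t$ has fitted standardized residual at most $2\log n$ in absolute value. Replacing a regime with $|Z_t|>2\Lambda$ by that regime multiplies the weight of a path by at least $c\exp(2\Lambda^2-2\Lambda)$. So such paths have negligible conditional probability.

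The clipped functions are bounded by $C\Lambda^2|x_t|$. On pairs of core regimes they differ between the two models by at most $2\xi$.

Suppose $J=[t-L-1,t+L]\subset[1,n]$. Under $\widehat\Phi_\kappa$, condition on the data, on all regimes in $J$ being core, and on the two end regimes. The interior path then has a law within $CL\xi$, in total variation, of the corresponding law under $\widehat\psi$. This is because each transition weight differs by a factor between $1-\xi$ and $1$.

Under $\widehat\psi$ all transition probabilities lie in $[\alpha_0,1]$. Given the data and one end regime, the chain started from the other end therefore satisfies Doeblin's condition with constant $\alpha_0$, as in Douc et al. (2004). So changing either end regime changes the law of $(S_{t-1},S_t)$ by at most $(1-\alpha_0)^L$. It follows that the two conditional laws of $(S_{t-1},S_t)$ given the data differ by at most
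$$\sum_{v\in J}\omega_v+CL\xi+2(1-\alpha_0)^L.$$
Multiply by $C\Lambda^2|x_t|$ and sum over $t$, using (S.12) and $\xi\preceq n^{-5/8}$. The $O(L)$ remaining times contribute $\preceq n^{1/4}$. This proves (S.13).

We now use Theorems 2 and 3 of Douc et al. (2004) for the correctly specified model. They state that $G_n=n^{-1/2}\nabla\ell_n(\psi^*)$ converges in law to $\mathcal N(0,\mathbf I)$, and that $-n^{-1}\nabla^2\ell_n(\psi_n)\to\mathbf I$ almost surely for any possibly random $\psi_n\to\psi^*$ almost surely. Their assumptions hold on a small compact neighbourhood of $\psi^*$. There the transitions are bounded below and the densities are Gaussian with variances bounded below. Condition C1 supplies the required fourth moments and, with the positivity of the densities, positive Harris recurrence. The second limit is uniform on deterministic shrinking balls, as one sees by taking $\psi_n$ to be a worst point. With $e=\widehat\psi-\psi^*$, Proposition 1(a) therefore gives
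$$n^{-1/2}\nabla\ell_n(\widehat\psi)=G_n-\{\mathbf I+o_p(1)\}\sqrt n\,e. \tag{S.14}$$

The remaining argument follows Fan and Li (2001). On the core, the variance penalty has derivative $o_p(1)$. By (S.13) and the first-order conditions, the $\psi_1$-coordinates of the left side of (S.14) are $o_p(1)$. By (S.11), a $\psi_2$-coordinate with $e_i\ne0$ equals $\sqrt n\lambda_n\operatorname{sign}(e_i)+o_p(1)$. Take the inner product of (S.14) with $\sqrt n\,e$. By C4, w.h.p.
$$c|\sqrt n\,e|^2\le\{|G_n|+o_p(1)\}\,|\sqrt n\,e|,$$
so $\sqrt n\,e=O_p(1)$. The right side of (S.14) is then $O_p(1)$. Since $\sqrt n\lambda_n\to\infty$, this forces $\widehat\psi_2=0$ w.h.p. The $\psi_1$-block of (S.14) now gives (ii). ∎

**Proof of Theorem 4.** Let $\kappa<K$. By Section S2, $\widehat\Phi_\kappa\in\Theta_n$ w.h.p., and it has too few regimes to match all the true ones. Lemma 3 with $b_n=\sqrt n$ gives $D_n(\widehat\Phi_\kappa)<-\sqrt n$ w.h.p. Since $\gamma_n=O(\log n)$ and $D_n(\widehat\Phi_K)\ge-O_p(1)$, such a $\kappa$ is w.h.p. not selected.

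For $K\le\kappa\le\mathcal K$, Theorems 2(i) and 3(i) show that w.h.p. $N_\kappa$ equals the true number of non-zero lag coefficients. By Theorem 2, for $K<\kappa\le\mathcal K$,
$$\frac{\mathrm{RBIC}(\kappa)-\mathrm{RBIC}(\kappa-1)}{\log n}\ \xrightarrow{\ p\ }\ 2\gamma\kappa-\frac12 .$$
This limit is negative for $\kappa<1/(4\gamma)$ and positive for $\kappa>1/(4\gamma)$, which identifies the minimizer. Taking $\kappa=K+1$ also shows that $\Pr(\widehat K_n>K)\to1$ for every $\gamma<1/\{4(K+1)\}$. ∎
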